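# The Optimal Complexity of Nonconvex Composite Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For general nonconvex composite problems, the known guarantees for proximal gradient methods with momentum have the same order as those without momentum. We determine how much any first-order method can gain when the dimension $d$ is fixed. We give a randomized proximal gradient method that finds an $\varepsilon$-critical point in a bounded region with $O(\varepsilon^{-2d/(d+4)})$ steps, for an arbitrary closed regularizer. For every $d\ge7$ we prove a matching lower bound against all randomized algorithms, with no logarithmic gap. In these dimensions this settles the randomized complexity of finding stationary points on the cube, a problem that goes back to Vavasis (1993). For $d=3$ we obtain complexity $O(\varepsilon^{-3/2})$ without any boundedness assumption, so gradient descent is not optimal there. Finally, the Kurdyka–Łojasiewicz (KŁ) rates of proximal gradient with momentum can be improved polynomially when $d\le3$, and cannot be when $d\ge7$.

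## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}\;F(x)=f(x)+g(x),\tag{P}$$
where the loss $f$ has an $L$-Lipschitz gradient and $g$ is a known regularizer or constraint. The basic operation for (P) is the proximal gradient step
$$T_\eta(x)\in\operatorname{prox}_{\eta g}\big(x-\eta\nabla f(x)\big).$$
For convex problems, momentum reduces the number of steps to its square root (Beck & Teboulle, 2009). Monotone momentum methods for nonconvex problems include mAPG (Li & Lin, 2015) and APGnc (Yao & Kwok, 2016). Li, Zhou, Liang & Varshney (2017) proved convergence rates for APGnc under the KŁ property. These rates have the same order as those of the plain proximal gradient method, which raises the question of whether a better order is possible at all.

The known matching lower bounds use a dimension larger than the number of iterations. They do not apply to a model with a fixed number of parameters that is solved to increasing accuracy. In that regime the optimal complexity was, to our knowledge, not known in any dimension $d\ge3$, even when $g$ is the indicator of a cube. This paper determines it for all $d\ge7$.

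### 1.1 Main Contributions

Let $\Delta$ bound the initial gap and let $D$ bound the size of the initial sublevel set. For every $d\ge7$ we show that the randomized complexity of finding an $\varepsilon$-critical point of (P) is
$$\Theta_d\left(\min\left\{\frac{L\Delta}{\varepsilon^2},\ \Big(\frac{LD}{\varepsilon}\Big)^{\frac{2d}{d+4}}\right\}\right).$$
The upper bound holds in every dimension and allows nonconvex $g$. For $d\le3$ a recursive version of the algorithm lowers the exponent to $d/4$. On the unit cube, the exponents of $1/\varepsilon$ compare as follows.

| Dimension | Previous upper bound | This paper |
|---|---|---|
| $3$ | $1$ | at most $3/4$ |
| $4,5,6$ | $(2d-2)/(d+1)$ | at most $2d/(d+4)$ |
| $d\ge7$ | $(2d-2)/(d+1)$ | exactly $2d/(d+4)$ |

We then transfer both bounds to the KŁ setting.

### 1.2 Comparison to Related Work

**Stationary points in low dimension:** Vavasis (1993) obtained $O(\varepsilon^{-2d/(d+2)})$ on the cube by starting gradient descent at the best point of a grid. He also proved a deterministic lower bound $\Omega(\varepsilon^{-1/2})$ for $d=2$. Bubeck & Mikulincer (2020) improved the exponent to $(2d-2)/(d+1)$, settled $d=2$ up to logarithms, and left higher dimensions open. Hollender & Zampetakis (2023) obtained tight deterministic bounds for $d=2$. Chewi, Bubeck & Salim (2023) treated $d=1$. The fixed-dimensional lower bounds on the cube that we know of all have exponent below $1$.

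**Lower bounds in high dimension:** Carmon et al. (2020) proved the bound $\Omega(L\Delta/\varepsilon^2)$. Yue, Fang & Lin (2023) and Masiha, Kiyavash & Thiran (2026) proved that gradient descent is optimal among deterministic methods under KŁ inequalities. In these constructions the dimension grows with the number of queries.

**Local acceleration under KŁ:** With additional smoothness and growth assumptions, faster rates are available near a minimizer (Davis, Drusvyatskiy & Jiang, 2024; Feng & Yuan, 2026). Our bounds are global and uniform over the function class.

**Techniques:** Starting a local search from the best of many random samples is due to Aldous (1983). Hidden random paths are the standard source of lower bounds for discrete local search (Aldous, 1983; Aaronson, 2006), and Zhang (2009) used coordinates of the grid as a clock along the path. We smooth our instance with the double envelope of Lasry & Lions (1986). We add a flooding step to the upper bound and a hierarchy of thin rooms with hidden exits to the lower bound.

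## 2 Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\partial F$ for the limiting subdifferential, and $F^*=\inf F$. When a proximal map is set-valued, any element may be used.

**Definition 1.** A point $x$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial F(x))\le\varepsilon$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $g$ is proper and closed. The starting point satisfies $F(x_0)-F^*\le\Delta<\infty$. The set $\{F\le F(x_0)\}$ lies in a given axis-parallel cube of side $D$, where $D=\infty$ is allowed.

An algorithm knows $g$, $x_0$ and the data in Assumption 1. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$.

**Definition 2.** The complexity $\mathcal Q_d(L,\Delta,D,\varepsilon)$ is the least number of queries with which a randomized algorithm outputs an $\varepsilon$-critical point with probability at least $2/3$, on every instance satisfying Assumption 1.

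**Definition 3.** $F$ has the *KŁ property with parameters $(c,\theta)$* if
$$c\,(F(x)-F^*)^{\theta-1}\operatorname{dist}(0,\partial F(x))\ge1\qquad\text{whenever }F^*<F(x)\le F(x_0).$$

This is the parametrization of Li et al. (2017), imposed on the initial sublevel set. Throughout, $C$ and the constants in $O,\Omega,\Theta$ may depend on $d$, and on $\theta$ where it appears.

## 3 Main Results

The proofs are in Appendices A–D.

### 3.1 Proximal Gradient with Sampling and Flooding

Let $D<\infty$ and $r>0$. Divide the cube into $\lceil\sqrt d\,D/(2r)\rceil^d$ equal subcubes, and let $\mathcal G$ be the set of their centers. Let $\pi(x)$ be a nearest point of $\mathcal G$ to $x$, so that $\|x-\pi(x)\|\le r$ on the cube. The *score* of $p\in\mathcal G$ is
$$\psi(p)=F(p^+),\qquad p^+=T_{1/(2L)}(p).$$
Each $p^+$ is computed at most once and then stored. A *descent step* replaces $x$ by $T_{1/(9L)}(x)$. If a descent step has length at most $\varepsilon/(10L)$, the algorithm stops and returns the new point.

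> **Algorithm 1**
>
> 1. **Sample.** Draw $K=\lceil|\mathcal G|^{1/2}\rceil$ independent uniform points $p\in\mathcal G$. Let $x$ have the least value of $F$ among $x_0$ and the points $p^+$. Set $\lambda=F(x)$.
> 2. **Descend.** Take descent steps until $F(x)<\lambda-2Lr^2$.
> 3. **Flood.** Start with $\mathcal S=\{\pi(x)\}$. For each $p\in\mathcal S$, examine $\pi(p^+)$ and all grid points within $5r$ of $p$, and add to $\mathcal S$ those with score below $\lambda$. When $\mathcal S$ stops growing, replace $x$ by the best of $x$ and the points $p^+$, $p\in\mathcal S$.
> 4. **Descend.** Take descent steps until the algorithm stops.

**Theorem 1.** *Let Assumption 1 hold with $D<\infty$, and set $r=D(LD/\varepsilon)^{-4/(d+4)}$. Algorithm 1 always returns an $\varepsilon$-critical point $x$ with $F(x)\le F(x_0)$. Its expected number of queries and proximal steps is*
$$O\big(1+(LD/\varepsilon)^{2d/(d+4)}\big).$$

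Sampling leaves few grid points with score below $\lambda$. The first descent creates a margin that absorbs the discretization error. The flood then finds the bottom of the current valley to within $2Lr^2$, which limits the length of the second descent.

### 3.2 A Matching Lower Bound

**Theorem 2.** *Let $d\ge7$. Whenever the minimum below exceeds a constant depending only on $d$,*
$$\mathcal Q_d(L,\Delta,D,\varepsilon)=\Theta\left(\min\left\{L\Delta/\varepsilon^2,\ (LD/\varepsilon)^{2d/(d+4)}\right\}\right).$$
*The lower bound holds with $g$ the indicator of a cube of side $D$, and with $g=0$ when $D=\infty$.*

The idea of the construction is as follows, in units where $L=\varepsilon=1$. A valley of length $N$ has depth at least $N$, so smoothness forces it to have width at least about $\sqrt N$. An algorithm can follow a single such valley with long steps. We prevent this by making the valley pass through wide, thin rooms. The floor of each room slopes back toward its entrance. Its exit is at a random location, reached by a narrower valley that passes through smaller rooms in turn. At the top level this takes about $N^2$ cells of side $\sqrt N$. Hence $D^d\approx N^{2+d/2}$, which gives the exponent.

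### 3.3 Dimensions at Most Three

**Theorem 3.** *Let $d\le3$ and let Assumption 1 hold. There is a randomized algorithm that always returns an $\varepsilon$-critical point $x$ with $F(x)\le F(x_0)$, with an expected number of queries*
$$O\big(1+\min\{L\Delta/\varepsilon^2,\ LD/\varepsilon\}^{d/4}\big).$$

In particular, $O(\varepsilon^{-3/2})$ queries suffice for unconstrained problems on $\mathbb R^3$. This algorithm uses proximal maps of $g$ restricted to explicitly known sets. These cost no queries, but they may be harder to compute than the proximal map of $g$.

### 3.4 Rates under the KŁ Property

For $\theta<1/2$, the rate of Li et al. (2017) corresponds to order $Lc^2\delta^{2\theta-1}$ iterations for reaching $F(x)-F^*\le\delta$. For $\theta=1/2$, it corresponds to order $Lc^2$ iterations for each constant-factor reduction of the gap.

**Theorem 4.** *Consider the instances of Assumption 1, with no prescribed bound on $D$, that have the KŁ property with known parameters $(c,\theta)$, where $0<\theta\le1/2$. Let $0<\delta\le\Delta/2$ and put $\kappa=Lc^2\delta^{2\theta-1}$.*

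1. *If $d\le3$, a point with $F(x)-F^*\le\delta$ can be found with an expected number of queries $O(\kappa^{d/4}+\log(\Delta/\delta))$ when $\theta<1/2$, and $O((1+\kappa^{d/4})\log(\Delta/\delta))$ when $\theta=1/2$.*
2. *If $d\ge7$, and $\kappa$ and $\Delta/\delta$ exceed suitable constants, every randomized algorithm that finds such a point with probability at least $2/3$ needs $\Omega(\kappa)$ queries in the worst case.*

In the plane, the square-root acceleration of convex optimization is therefore available for these nonconvex problems. From dimension seven on, no first-order method, with or without momentum, improves the worst-case order in $\kappa$.

## 4 Conclusion

We determined the randomized first-order complexity of (P), up to constants, in every dimension $d\ge7$. Depending on the parameters, it is attained either by the proximal gradient method or by Algorithm 1. For $3\le d\le6$ we improved the upper bound on the cube but did not find the exact exponent. Our results also do not determine the deterministic complexity on the cube. The constants in Theorem 1 grow at least exponentially with $d$.

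## References

- Aaronson, S. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- Aldous, D. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chewi, S., Bubeck, S. and Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- Davis, D., Drusvyatskiy, D. and Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- Feng, Z. and Yuan, H. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.
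- Hollender, A. and Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- Li, H. and Lin, Z. Accelerated proximal gradient methods for nonconvex programming. *NIPS*, 2015.
- Li, Q., Zhou, Y., Liang, Y. and Varshney, P. K. Convergence analysis of proximal gradient with momentum for nonconvex optimization. *ICML*, 2017.
- Masiha, S., Kiyavash, N. and Thiran, P. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- Vavasis, S. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Yao, Q. and Kwok, J. More efficient accelerated proximal algorithm for nonconvex problems. arXiv preprint, 2016.
- Yue, P., Fang, C. and Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
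- Zhang, S. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

---

# Supplementary Materials

## A Proof of Theorem 1

Since $F$ is bounded below, the proximal subproblems are coercive for $\eta<1/L$, so all steps are defined. The quadratic bounds on $f$ and the minimality of $p^+$ give
$$\psi(p)\le F(y)+2L\|y-p\|^2\qquad\text{for all }y.\tag{1}$$
For $x'=T_{1/(9L)}(x)$, the same bounds and the optimality condition give
$$F(x')\le F(x)-4L\|x'-x\|^2,\qquad \operatorname{dist}(0,\partial F(x'))\le10L\|x'-x\|.\tag{2}$$
Thus the returned point is $\varepsilon$-critical, and every other descent step lowers $F$ by more than $\varepsilon^2/(25L)$. The value $F(x)$ never increases, so $x$ stays in the cube. Step 2 takes at most $50L^2r^2/\varepsilon^2+1$ steps.

**The flood.** By (1), the initial element of $\mathcal S$ has score below $\lambda$, as do all the later ones. Sort $\mathcal G$ by increasing score. The $i$-th point has score below $\lambda$ only if no sample falls among the first $i$ points. Therefore
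$$\mathbb E|\mathcal S|\le\sum_{i=1}^{|\mathcal G|}\Big(1-\frac i{|\mathcal G|}\Big)^K\le\frac{|\mathcal G|}{K+1}.$$
Each element of $\mathcal S$ causes $O(1)$ examinations. Steps 1 and 3 therefore cost $O(|\mathcal G|^{1/2})$ in expectation.

**The last descent.** Let $\lambda_*=\min_{\mathcal S}\psi$. Throughout Step 4 we have $F(x)\le\lambda_*$ and $F(x)<\lambda-2Lr^2$. In particular $\psi(\pi(x))<\lambda$, by (1).

We claim that $\pi(x)\in\mathcal S$ throughout Step 4. This holds at its start, because $\pi(x)$ is either the initial element of $\mathcal S$ or an examined point $\pi(p^+)$. Suppose it holds for $x$, and let the next step, to $x'$, have length $s$. By (1) and (2),
$$\lambda_*\le\psi(\pi(x))\le F(x')+2L(s+r)^2\le\lambda_*-4Ls^2+2L(s+r)^2 .$$
Hence $s<3r$. So $\pi(x')$ is within $5r$ of $\pi(x)$, and it belongs to $\mathcal S$. This proves the claim.

The claim and (1) give $F(x)\ge\lambda_*-2Lr^2$ throughout Step 4. That step therefore also takes at most $50L^2r^2/\varepsilon^2+1$ steps. The total expected cost is
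$$O\big(1+(D/r)^{d/2}+L^2r^2/\varepsilon^2\big),$$
and the stated value of $r$ balances the last two terms. ∎

## B Proof of Theorem 2

By (2), descent steps alone need $O(1+L\Delta/\varepsilon^2)$ queries. Together with Theorem 1 and Markov's inequality, this gives the upper bound.

For the lower bound, fix $d\ge7$ and a large number $N$. We build a hard function along a cylinder of length $N$ and then fold the cylinder into a cube. Points are written $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. We call $t$ the *time*. The unit vector in the time direction is $e_0$, and $e_1,\dots,e_{d-1}$ are the other coordinate vectors.

### B.1 Scales

Let $\alpha=0.776$. We choose a small $\omega>0$ depending on $d$, and then a large $\Lambda$ depending on $d$ and $\omega$. Put
$$\ell_J=N,\qquad\ell_{j-1}=\ell_j^{\alpha},$$
where $J\ge1$ is such that $\Lambda\le\ell_0<\Lambda^{1/\alpha}$. For $0\le j\le J$ let
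$$w_j=6\sqrt{\ell_j},\qquad\omega_j=\omega\,2^{-\min(j,J-j)}.$$
Then $\sum_j\omega_j\le4\omega$. For $j<J$ let
$$a_j=4w_{j+1},\qquad b_j=\omega_j^{-1}\,w_{j+1}^{(d-1)/(d-2)}.$$
Write $A_j=a_jb_j^{d-2}$, and define $a_J=b_J$ by $A_J=NA_{J-1}/\omega$. Thus $b_J^{d-1}=\Theta(N^{1+d/2})$.

We write $X\ll Y$ if $Y/X$ can be made arbitrarily large, uniformly in $j$ and $N$, by increasing $\Lambda$. For $1\le j\le J$,
$$w_j\ll b_{j-1}\ll a_j\le b_j\ll\omega_j\ell_{j-1},\qquad\ell_{j-1}\ll\omega_j\ell_j,\qquad\frac{A_{j-1}}{A_j}\le\frac{\omega_j}{\ell_j}.\tag{3}$$

To verify (3), note that $\omega/\omega_j\le2^j$ is at most a power of $\log\ell_j$. So it suffices to compare exponents of $\ell_j$. Let $q=\frac{d-1}{2d-4}\in(\frac12,\frac35]$.

- For $j<J$, the exponents in the first chain are $\frac12<q<\frac1{2\alpha}<\frac q\alpha<\alpha$. The last inequality uses $\alpha^2>\frac35$. The exponent of $A_j/A_{j-1}$ is $\frac d2(\frac1\alpha-1)>1.01$.
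- For $j=J$, the exponent of $a_J=b_J$ is $\frac{d+2}{2d-2}\in(q,\frac34]$, and $\frac34<\alpha$. The last inequality of (3) holds by definition.

In the same way, $w_0\ll a_0\le b_0\ll\omega_0\ell_0$. These comparisons are where $d\ge7$ is needed.

### B.2 Rooms and the hidden curve

A *room of level $j<J$* is a translate of the convex polytope
$$\{(t,y):\ 0\le t\le\ell_j,\ \ |y_1|\le\min(t,a_j),\ \ |y_k|\le\min(t,b_j)\text{ for }k\ge2\}.$$
Its *tip* is the translate of the origin, and its *axis* is the translate of $\{y=0\}$. There is one room of level $J$, the *root*. It is all of $\mathbb R^d$, with tip at the origin.

We construct a curve $\Gamma$, the graph over $t\le N$ of a piecewise linear, $\frac12$-Lipschitz function. To *move to* $Y\in\mathbb R^{d-1}$ means to change $y_1$, then $y_2$, and so on, each at speed $\frac12$, until $y=Y$, and then to keep $y$ constant. A move thus has $d-1$ moving legs followed by a resting leg.

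The content of a room $S$ of level $j$ is defined recursively, in coordinates centered at its tip. Let $m_0=0$ and $m_j=\lfloor(1-5\omega_j)\ell_j/\ell_{j-1}\rfloor$ for $j\ge1$, and write $m=m_j$.

- Draw *stations* $Y_1,\dots,Y_{m+1}$, with $Y_i$ uniform on the box
$$\{y:\ (-1)^iy_1\in[a_j/4,a_j/2],\ \ |y_k|\le b_j/2\text{ for }k\ge2\}.$$
- Draw an *exit time* $\tau$ uniformly from $[(1-2\omega_j)\ell_j,(1-\omega_j)\ell_j]$. For the root, set $\tau=N$.
- For $1\le i\le m$, place a *child* $R_i$ of level $j-1$ with tip $(s_i,Y_i)$, where $s_i=i(1+\omega_j)\ell_{j-1}$.

All random choices, in all rooms, are independent.

The curve follows the axis of $S$ from time $0$ to time $2b_j$. This is the *axis arc* of $S$. For the root, the axis arc starts at time $-\infty$. The curve then moves to $Y_1$ and rests there until time $s_1$. This is the *entrance arc* of $S$.

Inside $R_i$ the curve is defined recursively, up to the exit time of $R_i$. It then moves to $Y_{i+1}$ and rests there until time $s_{i+1}$. This is the *exit arc* of $R_i$. At the last station $Y_{m+1}$, the curve rests until time $\tau$ instead. The endpoint of $\Gamma$, at time $N$, is denoted $x_{\rm end}$.

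The moving legs of one move take time $O(b_j)$. By (3), the move out of a child therefore ends long before that child's time interval ends. Also $(m+1)(1+\omega_j)\ell_{j-1}\le(1-3\omega_j)\ell_j$. So the construction is well defined.

Rooms and closed arcs are called *pieces*. The room $S$ *owns* its entrance arc, its children, and their axis and exit arcs. The root also owns its own axis arc. A point *sees* a piece owned by a room of level $j$ if it is within $w_j$ of that piece.

The content of $S$ is grouped into *blocks*. Block $B_0$ is the entrance arc. For $i\ge1$, block $B_i$ consists of $R_i$, its axis arc, all pieces in the blocks of $R_i$, and the exit arc of $R_i$. We call $B_0,\dots,B_{m-1}$ the *head* of $S$, and $B_m$ its *last block*. The head is independent of $(Y_{m+1},\tau)$.

Two geometric facts follow from (3). In both, $S$ has level $j$.

**(G1)** The closed $w_j$-neighborhood of a piece owned by $S$ lies in the interior of $S$. Distinct children of $S$ are more than $w_j$ apart.

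**(G2)** Let $R$ be a child of $S$. Consider a point of $\Gamma$ that is within $w_j$ of $R$ and lies on no piece in a block of $R$. It is an interior point of one of two segments: the straight part of $\Gamma$ through the tip of $R$, or the first leg of the exit arc of $R$. These segments are more than $w_j$ apart.

For (G2), observe that the curve rests for time at least $\omega_j\ell_{j-1}\gg w_j$ before reaching the tip. After the first leg of the exit, its coordinate $y_1$ differs from that of the axis of $R$ by at least $a_j/2$, because the signs of the stations alternate. It keeps this value until at least $\omega_j\ell_{j-1}$ after $R$ ends.

### B.3 The smooth function

We give each piece a height function $u$:

- On every arc, $u=-t$.
- On a room other than the root, with tip at time $t_R$, $u=t-2t_R+64$.
- On the root, $u=|t|+64$.

Thus $u\ge-t$ on all pieces, and $u\ge64-t$ on all rooms. Define
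$$E(z)=\min_{\text{pieces }X}\ \min_{p\in X}\Big\{u_X(p)+\tfrac12\|z-p\|^2\Big\},\qquad f_0(x)=\max_z\big\{E(z)-\|x-z\|^2\big\}.$$
A pair $(X,p)$ attaining the minimum is *active at $z$*, and $z-p$ is its *active vector*.

The function $\frac12\|z\|^2-E(z)$ is a maximum of affine functions. Its subdifferential is the convex hull of the active points. So $H(z)=\|z\|^2-E(z)$ is $1$-strongly convex, and $f_0(x)=H^*(2x)-\|x\|^2$ has a $6$-Lipschitz gradient. The maximizer $z=z(x)$ is unique, it is characterized by the inclusion below, and
$$\nabla f_0(x)=2(z-x)\in\operatorname{conv}\{\text{active vectors at }z\}.\tag{4}$$

**Lemma 1 (Locality).** *If a piece owned by a room of level $j$ is active at $z$, then all active points are within $w_j/2$ of $z$. Deleting any pieces that $x$ does not see, other than the root, changes neither $f_0(x)$ nor $\nabla f_0(x)$.*

*Proof.* Let $p$ be active on a piece owned by $S$. By (G1), the ball of radius $w_j$ about $p$ lies in $S$. On this ball $u_S\le-t+3\ell_j$.

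Suppose $\|z-p\|\ge4\sqrt{\ell_j}$. Move from $p$ toward $z$ by $4\sqrt{\ell_j}$, and use the piece $S$ there. The quadratic term falls by at least $8\ell_j$. The height rises by at most $3\ell_j+4\sqrt{\ell_j}$. This contradicts the activity of $p$.

Hence $z$ lies in the ball, and $E(z)\le-t_z+3\ell_j$. Since $u\ge-t$, every active vector $v$ satisfies $\frac12\|v\|^2-\|v\|\le3\ell_j$. This gives $\|v\|\le3\sqrt{\ell_j}=w_j/2$.

Now take $z=z(x)$. By (4), $\|x-z\|\le w_j/4$, so $x$ sees the piece containing $p$. Deleting unseen pieces therefore preserves $E(z)$ and the active set at $z$. By (4) it also preserves the maximizer, the value and the gradient. ∎

In particular, $\|\nabla f_0\|\le w_J$ everywhere.

**Lemma 2 (No other critical points).** *There is $c_0=c_0(d)>0$ such that, at every point $x$ with $t\ge2$,*
$$\|\nabla f_0(x)\|\ge\min\{c_0,\,2\|x-x_{\rm end}\|\}.$$
*Within distance $\frac12$ of $x_{\rm end}$ we have $f_0(x)=-N+\|x-x_{\rm end}\|^2$.*

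*Proof.* We may assume $\|\nabla f_0(x)\|<1$, so that $z=z(x)$ has $t_z>1$. We bound the distance from the origin to the convex hull in (4).

*Vectors from rooms.* An active room $R$ has a single active point $p$, the projection of $z-e_0$ onto $R$. Its vector is $e_0+\nu$, where $\nu$ lies in the normal cone of $R$ at $p$. The point $p$ is not the tip, because the tip lies on $\Gamma$ at a lower height. Call $p$ a *wall point* if it is on the boundary of $R$.

There is at most one wall point. Indeed, take one in a room $R$ of the lowest possible level $j-1$. By Lemma 1 all active points are within $w_j$ of it. By (G1) they are interior to every ancestor of $R$, and they lie in no other room of level at least $j-1$ except $R$. So all room vectors equal $e_0$, with at most one exception.

*Vectors from the curve.* Let $v=(v_t,v_y)$ come from an active point of $\Gamma$ other than $x_{\rm end}$. The two one-sided optimality conditions along $\Gamma$ give
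$$|v_t+1|\le\tfrac12\|v_y\|.\tag{5}$$
Let $\mu$ be the maximum of $\|v_y\|$ over these vectors. Any two of them satisfy $\|v_y-v'_y\|\le\frac12|v_t-v_t'|\le\mu/2$. Hence every $v$ in their convex hull satisfies
$$\|v_y\|\ge\mu/2,\qquad|v_t+1|\le\mu/2.\tag{6}$$

If some room is active, then $u\ge64-t$ gives $E(z)\ge64-t_z-\frac12$. For any active curve vector, $E(z)=-t_z-\frac12+\frac12\|v+e_0\|^2$. So when both a room and the curve are active,
$$\|v+e_0\|^2\ge128,\qquad\text{and }\|v_y\|\ge8\text{ if (5) holds}.\tag{7}$$

*Case 1: the curve is inactive.* If there is no wall point, the hull is $\{e_0\}$. Otherwise let $\xi$ be the vector from the tip of the room to its wall point. Then $\langle\nu,\xi\rangle\ge0$. So every active vector has inner product at least $\xi_t\ge\|\xi\|/\sqrt d$ with $\xi$.

*Case 2: $x_{\rm end}$ is active.* Within $w_J$ of $x_{\rm end}$, the curve is straight and the only room is the root. So there is just one curve vector $v=z-x_{\rm end}$, and $v_t\ge-1$. If the root is inactive, (4) gives $\nabla f_0(x)=2(x-x_{\rm end})$. If it is active, (7) shows that either $v_t\ge1$ or $|v_t|\le1\le\|v_y\|$. In both cases the segment $[e_0,v]$ is at distance at least $\frac13$ from the origin.

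In the remaining cases the curve is active and $x_{\rm end}$ is not.

*Case 3: there is no wall point.* If no room is active, (6) gives distance at least $\frac12$. Otherwise $\mu\ge8$. For $v$ satisfying (6) and $s\in[0,1]$, we then have
$$\|sv+(1-s)e_0\|\ge\max\{s\mu/2,\ 1-2s\mu\}\ge\tfrac15 .$$

*Case 4: a room $R$ of level $j-1$ has a wall point $p$.* No piece in a block of $R$ is active, since Lemma 1 and (G1) would then place $p$ in the interior of $R$. By (G2), the active curve points all lie in the interior of one of two segments. By strict convexity there is only one such point. Let $v$ be its vector. Center the coordinates at the tip of $R$, and write $z=(t,y)$.

Suppose first that the point is on the segment through the tip. Then $v=(-1,y)$, and $\|y\|\ge8$. The cross-sections of $R$ are centered boxes, so each $\nu_k$ with $k\ge1$ is zero or has the sign of $y_k$. The facet normals of $R$ are $e_0$, $\pm e_k$ and $-e_0\pm e_k$. Since $p$ is not the tip, only one sign can occur at $p$ for each $k$. Hence $\nu_t\ge-\sum_{k\ge1}|\nu_k|$. It follows that each of $v$, $e_0$ and $e_0+\nu$ has inner product at least $\frac12$ with
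$$\xi=(\tfrac12,\operatorname{sign}y_1,\dots,\operatorname{sign}y_{d-1}).$$
So the distance is at least $1/(2\sqrt d)$.

Suppose next that the point is on the first leg of the exit arc. This leg has direction $\xi=e_0+\frac\sigma2e_1$, with $\sigma=\pm1$. By (3) and $a_{j-1}=4w_j$, the only facet of $R$ within $w_j$ of the leg is $\{\sigma y_1=a_{j-1}\}$. So any convex combination $n$ of room vectors has the form $e_0+\lambda\sigma e_1$ with $\lambda\ge0$. We have
$$\langle n,\xi\rangle\ge\tfrac12\|n\|\ge\tfrac12,\qquad\langle v,\xi\rangle=-1,\qquad\|v\|\ge8.$$
For $\bar v=sv+(1-s)n$, we use $\|\bar v\|\ge s\|v\|-(1-s)\|n\|$ to obtain
$$\tfrac14\|\bar v\|+\langle\bar v,\xi\rangle\ \ge\ s\big(\tfrac14\|v\|-1\big)+\tfrac14(1-s)\|n\|\ \ge\ \tfrac14 .$$
Hence $\|\bar v\|\ge\frac16$. This proves the first assertion.

Finally, let $\|x-x_{\rm end}\|\le\frac12$ and put $z=2x-x_{\rm end}$. The minimum along $\Gamma$ is attained at $x_{\rm end}$. Its value is at most $-t_z+\frac32$, so no room is active. Thus $z$ satisfies (4), and the formula for $f_0$ follows. ∎

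### B.4 The last block is hard to find

In this subsection $C$ depends on $d$ but not on $\omega$ or $\Lambda$.

**Lemma 3.** *Fix a room $S$ of level $j\ge1$ and a point $x$.*

1. *The probability that $x$ sees a piece of $B_1,\dots,B_m$ is at most $C\omega_j/\ell_j$.*
2. *Conditionally on $Y_i$ and on the head of $R_i$, the probability that $x$ sees the exit arc of $R_i$ is at most $C\omega_j/\ell_{j-1}$.*

*Proof.* Write $w=w_j$.

(1) The time coordinate of $x$ rules out all but two blocks. Consider one of these, $B_i$.

To see $R_i$ or a piece inside it, $x$ must be within $w$ of $R_i$. Over the choice of $Y_i$, this has probability at most $CA_{j-1}/A_j$.

Now condition on the content of $R_i$ relative to its tip. On each leg of the exit arc, at least $d-2$ coordinates of $y$ are constant. Each is a coordinate of $Y_{i+1}$ or a fixed translate of a coordinate of $Y_i$, so they are independent and uniform. The leg is therefore seen with probability at most $Cw^{d-2}b_j/A_j$. This is at most $CA_{j-1}/A_j$, because $b_j\le w^2$ and $A_{j-1}\ge w^d$. The claim follows from (3).

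(2) The last station $V$ of $R_i$, its exit time $\tau$, and $Y_{i+1}$ are independent of the conditioning.

On the $k$-th moving leg, the coordinates before $k$ are those of $Y_{i+1}$. The coordinates after $k$ are those of $Y_i+V$. These $d-2$ coordinates are independent, and each is uniform on an interval of length at least $b_{j-1}$.

Given $V$ and $Y_{i+1}$, changing $\tau$ translates the leg in time. The leg has slope $\frac12$, so the values of $\tau$ for which $x$ sees it lie in an interval of length $6w$. The leg is thus seen with probability at most
$$\Big(\frac{2w}{b_{j-1}}\Big)^{d-2}\frac{6w}{\omega_{j-1}\ell_{j-1}}=\frac{6\cdot2^{d-2}\,\omega_{j-1}^{\,d-3}}{\ell_{j-1}}\le\frac{C\omega_j}{\ell_{j-1}}.$$
The resting leg is seen with probability at most $Cw^{d-1}/A_j\le C\omega_j/\ell_j$. ∎

In the *game of level $j$*, a room of that level has a known tip and random content. A deterministic player submits points. After each point, the player is told all pieces of the head that the point sees. Let $M_j$ be the index of the first point that sees a piece of the last block. Put
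$$n_0=1,\qquad n_j=(m_j-1)\,n_{j-1},$$
so that $n_j\le\ell_j$.

**Lemma 4.** *For every player,*
$$\mathbb E\min(M_j,n_j)\ge\Big(1-C\sum_{k=1}^j\omega_k\Big)n_j .$$

*Proof.* For $j=0$ this holds because $M_0\ge1$. Let $j\ge1$, and suppose that every player at level $j-1$ has expectation at least $\vartheta n_{j-1}$.

We simulate the player in phases $i=1,\dots,m-1$. In phase $i$, points are answered using only the blocks $B_0,\dots,B_i$. The phase ends after $n_{j-1}$ points, or earlier at the first point that sees the last block or the exit arc of $R_i$. Let $L_i$ be its length.

The player's state at the start of phase $i$ is determined by $B_0,\dots,B_{i-1}$. These blocks determine $Y_i$. They are independent of the relative content of $R_i$ and of all later stations and children.

Let $\mathcal L_i$ be the list of the next $n_{j-1}$ points that the player would submit from this state if the last block and the exit arc of $R_i$ were also omitted from the answers. The points of phase $i$ form an initial part of $\mathcal L_i$. The list depends only on $B_0,\dots,B_{i-1}$ and on the head of $R_i$.

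Conditionally on $B_0,\dots,B_{i-1}$, the list is produced by a player in the game of level $j-1$ on $R_i$. By Lemma 3(2), the probability that some point of $\mathcal L_i$ sees the exit arc is at most $n_{j-1}C\omega_j/\ell_{j-1}\le C\omega_j$. Hence
$$\mathbb EL_i\ge(\vartheta-C\omega_j)\,n_{j-1}.$$

Let $\mathcal E$ be the event that, for some $i$, a point of $\mathcal L_i$ sees one of the blocks $B_{i+1},\dots,B_m$. The list $\mathcal L_i$ is independent of these blocks, and the lists contain $n_j$ points in total. By Lemma 3(1), $\mathbb P(\mathcal E)\le C\omega_j$.

Outside $\mathcal E$, the simulation coincides with the true game for its $\sum_iL_i\le n_j$ points, and none of them sees $B_m$. Therefore
$$\mathbb E\min(M_j,n_j)\ge\sum_i\mathbb EL_i-n_j\,\mathbb P(\mathcal E)\ge(\vartheta-2C\omega_j)\,n_j .$$
This completes the induction. ∎

We now fix $\omega$ so small that the factor in Lemma 4 is at least $\frac9{10}$, and then fix $\Lambda$. Markov's inequality, applied to $n_J-\min(M_J,n_J)$, gives the first statement below, and (3) gives the second:
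$$\mathbb P(M_J\le n_J/2)\le\tfrac15,\qquad n_J\ge\frac N{\ell_0}\prod_{j=1}^J(1-6\omega_j)=\Omega(N).\tag{8}$$
The root and its axis arc are deterministic. By Lemma 1, an algorithm that queries $f_0$ can therefore be simulated by a player at level $J$ until it first sees the last block of the root. So (8) applies to every deterministic algorithm. By averaging, it also applies to every randomized one.

### B.5 Folding the cylinder into a cube

Put $w=w_J$ and $\varrho=\sqrt d\,b_J$. As $N\to\infty$, both $w/\varrho$ and $\varrho/N$ tend to $0$.

Let $\varphi(t)$ be the function obtained in place of $f_0$ when the root is the only piece. For $t\ge2$ it equals $t$ plus a constant. By Lemma 1, the function $\chi=f_0-\varphi$ is supported in the interior of the cylinder
$$\mathcal C=\{t\le N+\varrho,\ \|y\|\le\varrho\}.$$
Its gradient is $O(1)$-Lipschitz and has norm $O(w)$.

**The folding map.** Call the $t$ direction vertical. Take a cubic grid whose spacing is a large constant multiple of $\varrho$. Traverse it by a back-and-forth path that completes each horizontal layer before stepping up to the next. Precede the path by a vertical ray, and round its corners with a fixed smooth planar template.

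This gives a unit-speed curve $\zeta:(-\infty,2N]\to\mathbb R^d$ with the following properties:

- $\zeta(t)=te_0$ for $t\le10\varrho$, and the vertical coordinate of $\zeta$ is nondecreasing.
- $\|\zeta''\|\le1/(20\varrho)$ and $\|\zeta'''\|\le C/\varrho^2$.
- The normal tube of radius $10\varrho$ is embedded.
- The part of this tube with $t\ge0$ lies in the interior of an axis-parallel cube $Q_0$ of side
$$D_0=O\big((N\varrho^{d-1})^{1/d}\big)=O\big(N^{(d+4)/(2d)}\big).\tag{9}$$

Let $\nu_1(t),\dots,\nu_{d-1}(t)$ be the parallel normal frame that starts as $e_1,\dots,e_{d-1}$. For $\|y\|\le10\varrho$, put
$$\Phi(t,y)=\zeta(t)+\sum_ky_k\nu_k(t).$$
Then $\Phi$ is the identity for $t\le10\varrho$. The singular values of $D\Phi$ lie in $[\frac12,\frac32]$, and $\|D^2\Phi\|\le C/\varrho$.

Let $\hat t(x)$ be the time coordinate of $\Phi^{-1}(x)$. Its gradient is a positive multiple of $\zeta'$. Hence $\|\nabla\hat t\|\le2$ and $\partial_t\hat t\ge0$.

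**A monotone background.** Let $\Sigma=\Phi(\{t\le N+4\varrho,\ \|y\|\le2\varrho\})$. Let $\rho(x,p)$ be the distance from $x$ to the downward ray $p-\mathbb R_+e_0$. We claim that
$$\hat t(x)\le\hat t(p)+w\rho(x,p)\qquad\text{for }x,p\in\Sigma.\tag{10}$$

If $\rho(x,p)>\varrho$, then $\hat t(x)-\hat t(p)\le CN+\rho(x,p)\le w\rho(x,p)$.

Suppose instead that $\rho(x,p)\le\varrho$ and $\hat t(x)>\hat t(p)$. Since $\zeta$ never descends, $t_x\ge t_p-4\varrho$. Go down from $p$ to the point of the ray nearest to $x$, and then straight to $x$. This path stays within $6\varrho$ of $p$, hence inside the tube. Along the first part $\hat t$ does not increase, and along the second it increases by at most $2\rho(x,p)$. This proves (10).

Define
$$\beta_0(x)=\min\Big\{\inf_{p\in\Sigma}\big[\hat t(p)+w\rho(x,p)\big],\ \ t_x+w\,(t_x-\varrho)_+\Big\}.$$
This function is $(w+1)$-Lipschitz and nondecreasing in $t$. Every $p\in\Sigma$ either has $\hat t(p)=t_p$, or has $\hat t(p)\ge10\varrho$ and $t_p\ge8\varrho$. Together with (10) and $w\varrho/N\to\infty$, this shows that $\beta_0=\hat t$ on $\Sigma$, and that $\beta_0=t$ where $t\le\varrho$.

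Let $\beta$ be the convolution of $\beta_0$ with a radial mollifier of radius $w$. Then $\|\nabla^2\beta\|\le C$ and $\partial_t\beta\ge0$ everywhere, and $\beta=t$ where $t\le\varrho/2$. On $\Phi(\mathcal C)$,
$$|\beta-\hat t|\le2w,\qquad\|\nabla(\beta-\hat t)\|\le Cw/\varrho,\qquad\|\nabla^2(\beta-\hat t)\|\le C/\varrho.\tag{11}$$

**The instance.** Extend $\chi\circ\Phi^{-1}$ by zero. For a small constant $\gamma>0$, put
$$f(x)=\chi(\Phi^{-1}(x))+\beta(x)+\varphi(t)-t+\gamma\Big(t+\sqrt{1+\|y\|^2}\Big),\qquad x=(t,y).$$
The gradient of $f$ is $C$-Lipschitz, since $\|\nabla\chi\|\,\|D^2\Phi^{-1}\|=O(w/\varrho)$. Only the first term is random, so a query to $f$ can be answered with at most one query to $f_0$. Let $U$ be the closed ball of radius $\frac14$ about $\Phi(x_{\rm end})$.

**Lemma 5.** *Let $g=0$, or let $g$ be the indicator of an axis-parallel cube containing $Q_0$. There is $c_1=c_1(d)>0$ such that, for large $N$,*
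$$\operatorname{dist}(0,\partial F(x))\ge c_1\qquad\text{for all }x\in\operatorname{dom}F\setminus U.$$
*Moreover, $f$ is $\frac12$-strongly convex on $U$, and $f(0)-\inf f\le CN$.*

*Proof.* For the first claim it suffices to find a feasible unit direction along which $f$ decreases at rate at least $c_1$. There are three regions.

*Region $t\le2$.* Here $f=f_0+\gamma(t+\sqrt{1+\|y\|^2})$. Only the root and its axis arc can be active at $z(x)$. Their vectors have $y$-components $0$ and $z_y$ respectively. By (4), for some $s\in[0,1]$,
$$\nabla_yf_0=sz_y,\qquad z_y=\frac{y}{1-s/2}.$$
If $\|y\|\ge1$, then $f$ decreases along the feasible direction $(0,-y/\|y\|)$ at rate at least $\gamma/\sqrt2$. If $\|y\|\le1$, then $\|z_y\|\le2$ and only the axis arc is active. In that case $\partial_tf=-1+\gamma$, and $e_0$ is feasible.

*Region $t>2$, outside $\Phi(\mathcal C)$.* Here $\partial_tf=\partial_t\beta+\gamma\ge\gamma$, and $-e_0$ is feasible.

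*Region $t>2$, inside $\Phi(\mathcal C)$.* All directions are feasible, and
$$f=f_0\circ\Phi^{-1}+(\beta-\hat t)+\gamma\big(t+\sqrt{1+\|y\|^2}\big).\tag{12}$$
Outside $U$, Lemma 2 shows that the first term has gradient norm at least $\frac23\min(c_0,\frac13)$. By (11), the other terms contribute at most $2\gamma+o(1)$. Choosing $\gamma$ small proves the first claim.

On $U$, the first term of (12) equals $-N+\|\Phi^{-1}(x)-x_{\rm end}\|^2$. Its Hessian is at least $(\frac89-o(1))I$. The second term has Hessian $o(1)$, and the third is convex. This proves strong convexity.

Finally, $f(0)=O(1)$. In the first region $f_0\ge E\ge-t-\frac12$, so $f\ge-C$. In the second region $\beta\ge0$, so again $f\ge-C$. In the third, $f_0\ge-N$ and (12) give $f\ge-CN$. ∎

### B.6 Completion of the proof

Count the output of an algorithm as one more query. The preimage of any point of $U$ sees the last block of the root. By (8), an algorithm with at most $n_J/2-1$ queries outputs a point of $U$ with probability at most $\frac15$ over the random instance. The same bound then holds on some fixed instance. By Lemma 5, all $(c_1/2)$-critical points lie in $U$.

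Let $C_1$ be a bound, depending only on $d$, for the Lipschitz constant of $\nabla f$. Put
$$\tilde f(x)=\frac{Ls^2}{C_1}\,f(x/s),\qquad s=\frac{2C_1\varepsilon}{c_1L},\qquad x_0=0.$$
Then $\nabla\tilde f$ is $L$-Lipschitz, and the $\varepsilon$-critical points of the rescaled problem lie in $sU$. The initial gap is $O(N\varepsilon^2/L)$. By (9), the cube $sQ_0$ has side $O(N^{(d+4)/(2d)}\varepsilon/L)$.

Take $N$ to be a sufficiently small constant multiple of $\min\{L\Delta/\varepsilon^2,(LD/\varepsilon)^{2d/(d+4)}\}$. Then the gap is at most $\Delta$, and $sQ_0$ fits in a cube of side $D$. Let $g$ be the indicator of that cube, or $g=0$ if $D=\infty$. Assumption 1 holds, and $\Omega(N)$ queries are necessary. ∎

## C Proof of Theorem 3

We define a recursive algorithm for $D<\infty$, with parameter $n=LD/\varepsilon$. It returns an $\varepsilon$-critical point whose value is at most the initial value.

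**A subroutine.** Given $x$ and $h>0$, let $s=\varepsilon/(2L)$. Add to $f$ the function
$$y\mapsto\tfrac\varepsilon2\Big(\sqrt{\|y-x\|^2+s^2}-s\Big).$$
This function is nonnegative and vanishes at $x$. Its gradient is $L$-Lipschitz and has norm at most $\varepsilon/2$. Add to $g$ the indicator of the ball of radius $2h/\varepsilon+s$ about $x$.

The subroutine $\mathrm{Drop}(x,h)$ solves this problem recursively from $x$, to accuracy $\varepsilon/2$. The new problem has parameter $16Lh/\varepsilon^2+4$. Its output $y$ satisfies $F(y)\le F(x)$, and there are two possibilities:

- If $y$ is interior to the ball, it is $\varepsilon$-critical for $F$.
- If $y$ is on the boundary, the added function exceeds $h$ there, so $F(y)<F(x)-h$.

**The recursion.** If $n\le256$, use Algorithm 1. Otherwise define $r$ by
$$32(Lr/\varepsilon)^2+4=n/32,$$
and put $h=2Lr^2$. Run Algorithm 1 with two changes.

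First, replace Step 2 by $\mathrm{Drop}(x,h)$. This either yields an $\varepsilon$-critical point, and we stop, or achieves the decrease that Step 2 requires.

Second, replace Step 4 by $\mathrm{Drop}(x,h)$ applied to $F$ plus the indicator of $W$, the closed $2r$-neighborhood of $\mathcal S$. We have $x\in W$, since $\pi(x)\in\mathcal S$. Let $y$ be the output. Then $\pi(y)$ is within $3r$ of $\mathcal S$, and by (1) its score is below $\lambda$. So $\pi(y)\in\mathcal S$, which shows that $y$ is interior to $W$. Also, by (1),
$$F(y)\ge\lambda_*-h\ge F(x)-h.$$
The second possibility for Drop is thus excluded, and $y$ is $\varepsilon$-critical for $F$.

**The cost.** Since $D/r=O(\sqrt n)$, the worst-case expected cost satisfies
$$\mathcal T(n)\le Cn^{d/4}+2\,\mathcal T(n/32).$$
As $2\cdot32^{-d/4}<1$, we obtain $\mathcal T(n)=O(1+n^{d/4})$.

For the bound in terms of $\Delta$, call $\mathrm{Drop}(x_0,\Delta)$. The value cannot fall by more than $\Delta$, so the output is $\varepsilon$-critical. The expected cost is $O(1+(L\Delta/\varepsilon^2)^{d/4})$. ∎

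## D Proof of Theorem 4

**Part 1.** Suppose the current point lies in the initial sublevel set and has gap at most $h$. Apply Theorem 3 with gap bound $h$ and $\varepsilon=(h/2)^{1-\theta}/c$. The output stays in the sublevel set, and by the KŁ inequality its gap is at most $h/2$. The expected cost is
$$O\big(1+(Lc^2h^{2\theta-1})^{d/4}\big).$$
Sum this over $h=\Delta,\Delta/2,\dots$ while $h>\delta$. The nonconstant terms form a geometric series when $\theta<1/2$, and they are all equal when $\theta=1/2$.

**Part 2.** Take the instance of Lemma 5, with $g$ the indicator of $Q_0$ and $x_0=0$. Its minimizer is a critical point, so it lies in $U$. On $U$, strong convexity gives $\|\nabla f\|^2\ge F-F^*$. Outside $U$, Lemma 5 gives the slope bound $c_1$. The gap is at most $CN$ on the initial sublevel set, so on that set
$$\operatorname{dist}(0,\partial F(x))^2\ge\frac{F(x)-F^*}{CN}.\tag{13}$$

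Next we show that a small gap is hard to reach. The root, and every piece outside its last block, has height at least $-(1-3\omega)N$. By Lemma 1 and $f_0\ge E$, we have $f_0\ge-(1-3\omega)N$ at every point that does not see the last block.

By (9), $D_0=o(N)$. So $f=f_0\circ\Phi^{-1}+o(N)$ on $Q_0\cap\Phi(\mathcal C)$, and $f\ge-o(N)$ on the rest of $Q_0$. Also $F^*\le-N+o(N)$. Hence any point with gap at most $\omega N$ has a preimage that sees the last block. By (8), finding such a point takes $\Omega(N)$ queries.

Finally, rescale the values and the variable so that the gradient is $L$-Lipschitz and the gap $\omega N$ becomes $\delta$. The initial gap is then at most $C\delta\le\Delta$. On the initial sublevel set, (13) becomes
$$\operatorname{dist}(0,\partial F)^2\ge\frac{L}{CN}(F-F^*)\ge\frac{L\,\delta^{2\theta-1}}{C'N}\,(F-F^*)^{2-2\theta}.$$
With $N=\kappa/C'$, this is the KŁ property with parameters $(c,\theta)$. Therefore $\Omega(\kappa)$ queries are necessary. ∎
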